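\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qh}{\widehat Q}
\newcommand{\Qb}{\overline Q}
\newcommand{\Ql}{Q^{\mathrm{lin}}}
\newcommand{\etab}{\overline\eta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}

\title{Variance of the Fluctuations in Nonlinear Power Systems\\ under Small Stochastic Disturbances}
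\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variances of the frequencies and of the phase angle differences indicate how close a power system is to losing synchronization. Wang et al.\ expressed them through the inertia and the cycle space of the network, for the linearized model with a uniform disturbance-damping ratio. We extend their theorem to nonlinear power flows in lossless networks. The flows are kept exact near a secure synchronous state and are continued linearly further out. For small Brownian disturbances, the swing equations started from the invariant distribution of this continued system follow it for an exponentially long time. For a uniform ratio, the variance matrix of the phase angle differences lies between two evaluations of the cycle space formula. For arbitrary ratios, where no Gibbs distribution is available, we bound the error of the whole linearized variance matrix with explicit constants. After a small correction of the power injections, the relative error is at most $6\eps$ in the first case and $67\Gamma^2\eps$ in the second. Here $\eps$ is a normalized disturbance strength, and $\Gamma^2=O(\log n)$ for $n$ nodes with bounded degrees and parameters. Without the correction, a further factor appears, which is controlled by the longest cycle. Two examples show that this factor and the dependence on the damping cannot be removed. In particular, the upper bound known for the linearized model fails for nonlinear flows.
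\end{abstract}

\section{Introduction}

Renewable generation and variable loads keep a power grid in permanent motion around its synchronous state. A line whose phase angle difference fluctuates strongly may slip, and a machine whose frequency fluctuates strongly may be disconnected. It is therefore useful to know the variance at every node and in every line, and how it depends on the parameters of the grid.

Most answers concern the linearized swing equations. The $\mathcal H_2$ norm gives one aggregate number \citep{Tegling,Poolla}. \citet{Wang} determined the whole variance matrix when the ratio of disturbance strength to damping is the same at all nodes. In that case the frequencies depend only on this ratio and the local inertia, and the phase angle differences are described by the cycle space. For non-uniform ratios they gave upper and lower matrix bounds. \citet{Wu} then solved the case of a uniform damping-inertia ratio. Coloured noise and line losses are studied by \citet{Coletta} and \citet{Plietzsch}, again after linearization. These results do not say how small the disturbances must be for the formulas to describe the nonlinear system. This matters in a large grid, because the total energy of the fluctuations grows with the number of nodes while the slowest decay rate tends to zero.

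For nonlinear models in which the disturbances are matched to the damping, the Gibbs density is stationary. \citet{Roth} used it to obtain line failure rates in the small-noise limit. For general diffusions with a contracting drift, \citet{Barrera} bounded the distance between the invariant distribution and its Gaussian approximation, with constants that depend on the dimension. The work closest to the non-uniform case concerns weakly anharmonic chains driven at their two ends. \citet{Lefevere} analysed the correlations of such a chain perturbatively, and \citet{Menegaki} and \citet{Lu} proved functional inequalities for its steady state. We know of no earlier bound for the error of the linearized variance matrix that holds on arbitrary networks with at most logarithmic dependence on their size.

In this paper we prove such bounds for lossless networks under Brownian disturbances. Let $\eps$ be the largest normalized line variance allowed by the upper bound of \citet{Wang}, and let $\chi$ be the largest normalized shift of a mean phase angle difference. Errors are measured relative to that upper bound, in the order of symmetric matrices. Items (i)--(iii) below concern the system whose flows are continued linearly outside a neighbourhood of a secure synchronous state. Our contributions are the following.
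\begin{enumerate}[(i)]
\item For a uniform ratio, the frequency formula remains exact, and the cycle space formula becomes a two-sided bound with averaged weights. Its relative error is at most $6\eps+\chi+3\chi^2$, whatever the size, inertia and damping. For linear flows this is the theorem of \citet{Wang}.
\item For arbitrary ratios, the relative error of the linearized variance matrix is at most $67\Gamma^2\eps+3\Gamma\chi+27\Gamma^2\chi^2$. The explicit number $\Gamma^2$ is a squared quality factor times the logarithm of a condition number. This is the main result.
\item A small correction of the power injections makes $\chi=0$. Without it, $\chi\le2\gamma\eps$, where $\gamma=1$ for a tree and $\gamma$ is otherwise less than the length of the longest cycle.
\item For small $\eps$ and $\chi$, the bounds carry over to the swing equations, started from the invariant distribution of the continued system, for exponentially long times. With bounded degrees and parameters, and with corrected injections or bounded $\gamma$, ratios below a constant times $1/\log^2n$ suffice over any polynomial time horizon.
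\item The order $\gamma\eps$ for uniform ratios is attained in an example. So is the order $\Gamma^2\eps$ for non-uniform ratios and light damping.
\end{enumerate}

Section \ref{s:model} states the models and the problem, and Section \ref{s:coord} introduces the coordinates used in the proofs. Uniform and non-uniform ratios are treated in Sections \ref{s:uni} and \ref{s:non}. Section \ref{s:top} relates the mean shift to the topology, and Section \ref{s:swing} returns to the swing equations. The examples are in Section \ref{s:case} and the conclusion is in Section \ref{s:con}. The standard results that we quote are stated in the Appendix.

\section{Models and problem formulation}\label{s:model}

Consider a connected network with $n\ge2$ nodes, $m$ lossless lines and incidence matrix $C\in\R^{n\times m}$. The phase angles $\delta$ and the frequencies $\omega$ satisfy
\begin{equation}\label{sys}
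d\delta=\omega\,dt,\qquad M\,d\omega=\big(P-D\omega-Cf(C^\top\delta)\big)dt+B\,d\mu .
\end{equation}
Here $M=\diag(m_i)>0$ is the inertia, $D=\diag(d_i)>0$ is the damping, $B=\diag(b_i)\ne0$, and $\mu$ is a standard Brownian motion in $\R^n$. The injections are balanced, $\sum_iP_i=0$. Line $k$ carries the flow $f_k(\theta_k)$, where $\theta=C^\top\delta$. The \emph{swing equations} are the case $f_k=l_k\sin$, with capacities $l_k>0$. We put
\[
\etab=\max_i b_i^2/d_i,\qquad \underline\eta=\min_ib_i^2/d_i,\qquad T=\etab/2 .
\]
The disturbance-damping ratio is \emph{uniform} if $\underline\eta=\etab$. Inequalities between symmetric matrices refer to their quadratic forms, and $|\cdot|$ is the Euclidean norm.

\subsection{The synchronous state}

Fix $\delta^*\in\R^n$ and let $\theta^*=C^\top\delta^*$. Then $(\delta^*,0)$ is a synchronous state for the \emph{nominal} injections $P^*=Cf(\theta^*)$. The following is assumed throughout.

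\begin{assumption}\label{as}
Each $f_k$ is of class $C^3$ and has weight $R_k=f_k'(\theta_k^*)>0$. There is a number $\beta\ge0$ such that $|f_k''|\le\beta R_k$ and $|f_k'''|\le\beta^2R_k$ for all $k$.
\end{assumption}

For the swing equations this holds under the security condition $|\theta_k^*|<\pi/2$, and we take $\beta=\max_k1/\cos\theta_k^*$. Linear flows have $\beta=0$. We write $R=\diag(R_k)$ and $L=CRC^\top$. The deviation of the phase angle differences is $y=\theta-\theta^*$, which lies in $\mathcal Y=\range C^\top$.

\subsection{The linearized model}

For a positive diagonal matrix $W$, define
\begin{equation}\label{Qhat}
\Qh(W)=C^\top(CWC^\top)^\dagger C=W^{-1/2}\Big(I-\sum_{i=1}^{m-n+1}X_iX_i^\top\Big)W^{-1/2},
\end{equation}
where the $X_i$ form an orthonormal basis of the weighted cycle space $\ker(CW^{1/2})$. The number $r_k=\Qh(R)_{kk}\le1/R_k$ is the effective resistance across line $k$. Let
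\[
\Qb=T\diag\big(\Qh(R),\,M^{-1}\big),
\]
and let $\Ql$ be the invariant variance matrix of $(y,\omega)$ when each $f_k$ is replaced by its tangent at $\theta_k^*$.

\begin{theorem}[{\citealp[Theorems 4.3, 4.6 and 5.2]{Wang}}]\label{t:old}
It holds that $(\underline\eta/\etab)\Qb\le\Ql\le\Qb$. In particular, $\Ql=\Qb$ if the ratio is uniform.
\end{theorem}

\subsection{Problem formulation}

In the swing equations a disturbance can push a line over its potential barrier. Their statistics over an infinite time need not describe the neighbourhood of $\delta^*$. We therefore separate the fluctuations before a slip from the occurrence of a slip.

\begin{definition}\label{d:cont}
Let $0<\rho\le1/2$ and $\Theta_\rho=\{y:\beta|y_k|\le\rho\text{ for all }k\}$. Let $\tilde f_k$ equal $f_k$ on the interval $\beta|\theta_k-\theta_k^*|\le\rho$, and follow the tangents at its end points outside this interval. The \emph{continued system} is \eqref{sys} with $\tilde f$ in place of $f$.
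\end{definition}

The two systems coincide as long as $y\in\Theta_\rho$. For the swing equations, $\Theta_\rho$ lies inside the security region. For $\beta=0$ it is the whole space.

Let $\nu$ be an invariant distribution of $(y,\omega)$ for the continued system. Its expectation is denoted by $\E$ and its variance matrix by $Q$, with diagonal blocks $Q_\delta$ and $Q_\omega$. Define
\begin{equation}\label{epschi}
\eps=\beta^2T\max_kr_k,\qquad \chi=\beta\max_k|\E y_k| .
\end{equation}
Two variance matrices are called \emph{$e$-close} if their difference lies between $-e\Qb$ and $e\Qb$.

\begin{problem}
For which $e$ are $Q$ and $\Ql$ $e$-close, and for how long does $Q$ describe the swing equations?
\end{problem}

\section{Derivation of the system in energy coordinates}\label{s:coord}

Define $g_k$ by $\tilde f_k(\theta_k^*+s)=f_k(\theta_k^*)+R_k(s+g_k(s))$. The relative changes of the weights are $N_k=g_k'(y_k)$, and we put $N=\diag(N_k)$. Let
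\[
z=R^{1/2}y,\quad v=M^{1/2}\omega,\quad J=R^{1/2}C^\top M^{-1/2},\quad\Delta=M^{-1}D,\quad\Sigma=M^{-1/2}B .
\]
Then $\Sigma^2\le2T\Delta$. The state $x=(z,v)$ lies in $\mathcal X=\range J\times\R^n$, and $\Pi=R^{1/2}\Qh(R)R^{1/2}$ is the orthogonal projection onto $\range J$. The continued system reads
\begin{equation}\label{en}
dz=Jv\,dt,\qquad dv=-\Big(J^\top\big(z+R^{1/2}g(y)-z_P\big)+\Delta v\Big)dt+\Sigma\,d\mu ,
\end{equation}
where $z_P\in\range J$ is determined by $P-P^*=CR^{1/2}z_P$. The drift is globally Lipschitz, and its Jacobian on $\mathcal X$ is
\[
A_N(z,v)=\big(Jv,\,-J^\top(I+N)z-\Delta v\big).
\]
In these coordinates $\Qb$ becomes $T$ times the identity of $\mathcal X$. Hence two variance matrices are $e$-close exactly when the corresponding variances of $c^\top x$ differ by at most $eT$ for all unit vectors $c\in\mathcal X$.

We shall prove that $\nu$ satisfies, with an absolute constant $K$,
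\begin{equation}\label{SG}
\E\exp\big(c^\top(x-\E x)\big)\le\exp\big(KT|c|^2/2\big)\qquad(c\in\mathcal X).
\end{equation}
This controls the weights as follows.

\begin{lemma}\label{l:slope}
The function $g_k'$ is $\beta$-Lipschitz, and $|g_k'(s)|\le\min(\rho,\beta|s|)$. Suppose that \eqref{SG} holds, and put $\sigma^2=K\eps+\chi^2$. Then $\Var y_k\le KTr_k$ and
\begin{equation}\label{slope}
\E N_k^2\le\sigma^2,\qquad|\E N_k-g_k''(0)\E y_k|\le\Big(\frac12+\frac1{4\rho}\Big)\sigma^2,\qquad|g_k''(0)\E y_k|\le\chi .
\end{equation}
\end{lemma}

\begin{proof}
Let $\hat s$ be the point of $\{\beta|s|\le\rho\}$ nearest to $s$. Then $g_k'(s)=f_k'(\theta_k^*+\hat s)/R_k-1$, which gives the first claims and $|g_k''(0)|\le\beta$. By Taylor's formula,
\[
|g_k'(s)-g_k''(0)s|\le\tfrac12\beta^2\hat s^2+(\beta|s|-\rho)_+\le\Big(\frac12+\frac1{4\rho}\Big)\beta^2s^2 .
\]
Next, $y_k=c_k^\top z$, where $c_k$ is the $k$th column of $\Pi R^{-1/2}$, and $|c_k|^2=r_k$. Expanding \eqref{SG} at $c=0$ gives $\Var y_k\le KTr_k$. Hence $\beta^2\E y_k^2\le\sigma^2$, and \eqref{slope} follows.
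\end{proof}

\section{The variance matrices for networks with uniform disturbance-damping ratio}\label{s:uni}

For a uniform ratio the Gibbs distribution is invariant, as in \citet{Roth}. We combine it with the inequality of \citet{BL} and the Cram\'er--Rao argument. The result has the form of the classical Voigt--Reuss bounds for composite media. Let $W=R(I+N)$ be the random matrix of instantaneous weights. Denote its arithmetic and harmonic means by
\[
R^{\rm a}=\E W,\qquad R^{\rm h}=(\E W^{-1})^{-1}.
\]

\begin{theorem}\label{t:uni}
Let the ratio be uniform and $\rho=1/2$. For every balanced $P$, the continued system has an invariant distribution $\nu$ that satisfies \eqref{SG} with $K=2$ and has the following properties.
\begin{enumerate}[(i)]
\item The frequencies are Gaussian and independent of $y$, and $Q_\omega=TM^{-1}$.
\item The distribution of $y$ depends on $M$, $D$ and $B$ only through $T$, and
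\begin{equation}\label{sandwich}
T\,\Qh(R^{\rm a})\le Q_\delta\le T\,\Qh(R^{\rm h}).
\end{equation}
\item With $e_1=6\eps+\chi+3\chi^2$,
\[
(1-e_1)\,T\,\Qh(R)\le Q_\delta\le(1+e_1)\,T\,\Qh(R).
\]
\end{enumerate}
The mean of $\nu$ is continuous in $P$.
\end{theorem}

\begin{proof}
Choose $p\in\R^m$ with $Cp=P$, and let $U(y)=\sum_k\int_0^{y_k}(\tilde f_k(\theta_k^*+s)-p_k)\,ds$. The Hessian of $U$ is $W\ge R/2$. Let $\nu$ have density proportional to
\[
\exp\big(-(U(y)+\tfrac12\omega^\top M\omega)/T\big)\qquad\text{on }\mathcal Y\times\R^n .
\]
The generator is the sum of two parts. The vector field $(C^\top\omega,-M^{-1}C\nabla U)$ has zero divergence and conserves the exponent. The other part is an Ornstein--Uhlenbeck generator in $\omega$, which preserves the Gaussian factor because $B^2=2TD$. Hence $\nu$ is invariant. This proves (i) and the first claim of (ii). The mean is continuous in $P$ by dominated convergence.

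In the coordinates $x$, the Hessian of minus the log-density is at least $I/(2T)$. Multiplying the density by $\exp(sc^\top x)$ does not change this Hessian. By Theorem \ref{a:BL}, the second derivative of $s\mapsto\log\E\exp(sc^\top x)$ is therefore at most $2T|c|^2$. This gives \eqref{SG} with $K=2$.

Let $a\in\R^m$. By the first formula in \eqref{DT}, $\Qh(W)$ is the inverse of the Hessian of $U$ on $\mathcal Y$. Theorem \ref{a:BL} and the second formula in \eqref{DT} yield
\[
\Var(a^\top y)\le T\,\E\min_{Cj=Ca}j^\top W^{-1}j\le T\min_{Cj=Ca}j^\top(\E W^{-1})j=T\,a^\top\Qh(R^{\rm h})a .
\]
For $u\in\mathcal Y$ let $S=u^\top\nabla U$. Integration by parts gives $\E S=0$, $\E[S\,a^\top y]=Ta^\top u$ and $\E S^2=Tu^\top R^{\rm a}u$. Since $\Var(a^\top y-S)\ge0$,
\[
\Var(a^\top y)\ge T\,(2a^\top u-u^\top R^{\rm a}u).
\]
Maximizing over $u$ proves \eqref{sandwich}.

By Lemma \ref{l:slope}, $|\E N_k|\le\chi+\sigma^2$. From $(1+N_k)^{-1}=1-N_k+N_k^2/(1+N_k)$ and $N_k\ge-1/2$ we obtain
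\[
\E(1+N_k)^{-1}\le1+\chi+3\sigma^2=1+e_1 .
\]
Thus $R^{\rm a}\le(1+e_1)R$ and $R^{\rm h}\ge R/(1+e_1)$. By \eqref{DT}, $\Qh$ is decreasing and homogeneous of degree $-1$, and (iii) follows.
\end{proof}

For linear flows $R^{\rm a}=R^{\rm h}=R$, so Theorem \ref{t:uni} contains the formulas of \citet{Wang}. For nonlinear flows, it remains exactly true that the inertia has no influence on the invariant distribution of the phase angle differences.

\section{Bounds of the variance matrices for networks with non-uniform disturbance-damping ratio}\label{s:non}

For non-uniform ratios there is no formula for $\nu$. We study instead how the present state responds to past disturbances. Let $\alpha=\min_id_i/m_i$, and let $\lambda$ and $\Lambda$ be the smallest positive and the largest eigenvalue of $D^{-1}L$. Define
\begin{equation}\label{Gamma}
q=1+\frac\Lambda\alpha,\qquad\ell=\log\frac{8\Lambda}\lambda,\qquad\Gamma^2=q\,\ell .
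\end{equation}
Since $\Lambda\le2\max_iL_{ii}/d_i$, the squared quality factor $q$ is bounded by data of single nodes. The slow modes enter only through $\ell$. Note that $\ell>2$ and $\Gamma>1.44$.

With $|u|_\Delta^2=u^\top\Delta u$ we have $\alpha|u|^2\le|u|_\Delta^2$ and $|Ju|^2\le\Lambda|u|_\Delta^2$. Moreover, every $p\in\range J$ equals $-J\xi$ for some $\xi$ with $|\xi|_\Delta^2\le|p|^2/\lambda$. Consider the following system on $\mathcal X$, with input $h(t)\in\R^m$:
\begin{equation}\label{adj}
\dot p=-Ju-\Pi h,\qquad\dot u=J^\top p-\Delta u,\qquad(p,u)(0)=c .
\end{equation}
For $h=NJu$, its system matrix is the adjoint of $A_N$. Put
\[
t_0=\frac q\Lambda,\qquad\tau=\frac3{2\alpha}+\frac1\lambda,\qquad w(t)=t_0+t+\frac{t^2}{2\tau},\qquad\|h\|_w^2=\int_0^\infty w|h|^2dt .
\]
Let $\mathcal W$ be the Hilbert space with this norm, and let $\|\cdot\|_2$ be the unweighted norm. Since $2\tau\le3t_0\Lambda/\lambda$,
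\[
\int_0^\infty\frac{dt}w\le\int_0^{2\tau}\frac{dt}{t_0+t}+\int_{2\tau}^\infty\frac{2\tau\,dt}{t(t+2\tau)}=\log\Big(2+\frac{4\tau}{t_0}\Big)\le\ell .
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{L1}
\int_0^\infty|h|\,dt\le\sqrt\ell\,\|h\|_w .
\end{equation}

We first bound the free response. The weight $w$ is chosen so that the bound does not involve $\lambda$.

\begin{lemma}\label{l:free}
If $h=0$ and $|c|=1$, the solution of \eqref{adj} decays exponentially and satisfies $\|\Sigma u\|_2^2\le T$ and $\|Ju\|_w^2\le2q$.
\end{lemma}

\begin{proof}
We have $\frac d{dt}(|p|^2+|u|^2)=-2|u|_\Delta^2$. If $u\equiv0$, then $J^\top p=0$ and hence $p=0$. By LaSalle's principle the linear system is exponentially stable, and $\int_0^\infty|u|_\Delta^2=1/2$. This gives the first bound, and also
\begin{equation}\label{m0}
\int_0^\infty|Ju|^2dt\le\Lambda/2 .
\end{equation}

The function $u$ solves $\ddot u+\Delta\dot u+J^\top Ju=0$. With $V=u^\top\dot u+\frac12|u|_\Delta^2$, it follows that
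\begin{equation}\label{virial}
\frac d{dt}\big(|\dot u|^2+|Ju|^2\big)\le-2\alpha|\dot u|^2,\qquad\dot V=|\dot u|^2-|Ju|^2 .
\end{equation}
Let $I_1(s)=\int_s^\infty|Ju|^2$ and $I_2(s)=\int_s^\infty|\dot u|^2$. Integrating the first relation twice and the second once gives
\[
\int_s^\infty I_2\le\frac{I_1(s)+I_2(s)}{2\alpha},\qquad I_1=I_2+V .
\]
Also $\int_s^\infty V=-\frac12|u(s)|^2+\frac12\int_s^\infty|u|^2_\Delta\le\frac14$. Hence, for every $s\ge0$,
\[
\int_0^\infty I_1\le sI_1(0)+\frac{2I_1(s)-V(s)}{2\alpha}+\frac14\le\Big(s+\frac1\alpha\Big)I_1(0)-\frac1{4\alpha}\frac d{ds}|u(s)|^2+\frac14 .
\]
Average over $s$ with density $2\alpha e^{-2\alpha s}$. After an integration by parts, the derivative term contributes at most $|u(0)|^2/2\le1/2$. With \eqref{m0} we get
\begin{equation}\label{m1}
\int_0^\infty t|Ju|^2dt=\int_0^\infty I_1\le\frac{3\Lambda}{4\alpha}+\frac34=\frac34q .
\end{equation}

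Next choose $\xi(0)$ with $p(0)=-J\xi(0)$ and $|\xi(0)|_\Delta^2\le1/\lambda$, and let $\dot\xi=u$. Then $p=-J\xi$, and $\xi$ solves the same second order equation as $u$. Apply the second relation of \eqref{virial} to $\xi$. The corresponding $V$ has a non-negative limit, so
\[
\int_0^\infty|p|^2\le\int_0^\infty|u|^2+\xi(0)^\top u(0)+\tfrac12|\xi(0)|_\Delta^2\le\frac1{2\alpha}+\frac1{2\alpha}+|\xi(0)|_\Delta^2 .
\]
Thus $\int_0^\infty(|p|^2+|u|^2)\le\tau$. Applying \eqref{m1} from the initial time $s$, we obtain
\[
\int_0^\infty t^2|Ju|^2dt=2\int_0^\infty\!\!\int_s^\infty(t-s)|Ju(t)|^2dt\,ds\le\frac32q\int_0^\infty(|p|^2+|u|^2)\,ds\le\frac32q\tau .
\]
Together with \eqref{m0} and \eqref{m1}, this gives $\|Ju\|_w^2\le q(\frac12+\frac34+\frac34)=2q$.
\end{proof}

For $c=0$, system \eqref{adj} defines the linear operators $\mathcal Gh=\Sigma u$ and $\mathcal Hh=Ju$.

\begin{lemma}\label{l:forced}
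For $h\in\mathcal W$, it holds that $\|\mathcal Gh\|_2\le\sqrt{T\ell}\,\|h\|_w$ and $\|\mathcal Hh\|_w\le\frac52\Gamma\|h\|_w$.
\end{lemma}

\begin{proof}
The solution is the integral over $s$ of the free responses that start at time $s$ from $(-\Pi h(s),0)$. Minkowski's inequality, Lemma \ref{l:free} and \eqref{L1} give the first bound.

The operator $\mathcal H$ is the convolution with an exponentially decaying matrix $H(t)$. To bound its transfer function, take a real $\varpi\ne0$ and complex vectors $\hat h,\hat u$ with $|\hat h|=1$ and
\[
(J^\top J-\varpi^2I+\mathrm i\varpi\Delta)\hat u=-J^\top\hat h .
\]
Let $X=|J\hat u|$. Multiplying by $\hat u^*$ and taking imaginary and real parts gives
\[
|\varpi|\,|\hat u|_\Delta^2\le X,\qquad X^2\le X+\varpi^2|\hat u|^2 .
\]
The first inequality and $X^2\le\Lambda|\hat u|_\Delta^2$ imply $\varpi^2|\hat u|^2\le\Lambda/\alpha$. The second then gives $X^2\le1+2\Lambda/\alpha\le\Gamma^2$. By Plancherel's theorem, $\|\mathcal Hh\|_2\le\Gamma\|h\|_2$.

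To insert the weight we use the decomposition of \citet{AA},
\[
\sqrt{w(t)}\,\mathcal Hh(t)=\mathcal H(\sqrt w\,h)(t)+\int_0^t\big(\sqrt{w(t)}-\sqrt{w(s)}\big)H(t-s)h(s)\,ds .
\]
For $s,s'\ge0$ we have $w(s+s')\le w(s)+w(s')+ss'/\tau\le(\sqrt{w(s)}+\sqrt{w(s')})^2$. Hence $0\le\sqrt{w(t)}-\sqrt{w(s)}\le\sqrt{w(t-s)}$ for $s\le t$. By Minkowski's inequality, Lemma \ref{l:free} and \eqref{L1}, the integral term has $L^2$ norm at most $\sqrt{2q}\int_0^\infty|h|\le\sqrt2\,\Gamma\|h\|_w$. Finally, $1+\sqrt2<5/2$.
\end{proof}

A small-gain argument now covers weights that vary arbitrarily in time. Let $u^0$ denote the free response from $c$, and put $\zeta=Ju^0$.

\begin{lemma}\label{l:tv}
Let $\rho=1/(5\Gamma)$ and $|c|=1$. Let $N(t)$ be measurable and diagonal, with $|N_k(t)|\le\rho$. Then the solution of \eqref{adj} with $h=NJu$ satisfies
\begin{equation}\label{fix}
h=N\zeta+N\mathcal Hh,\qquad\|h\|_w\le2\|N\zeta\|_w,\qquad\Sigma u=\Sigma u^0+\mathcal Gh .
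\end{equation}
Moreover, $\dot x=A_{N(t)}x$ is exponentially stable, uniformly over all such $N$.
\end{lemma}

\begin{proof}
By Lemma \ref{l:forced}, $N\mathcal H$ has norm at most $1/2$ on $\mathcal W$. So the first equation in \eqref{fix} has a solution in $\mathcal W$ with the stated bound. It produces a solution of the differential equation, which is unique. This proves \eqref{fix}.

Since $\|h\|_w\le2\rho\sqrt{2q}$, variation of constants and the Cauchy--Schwarz inequality give
\[
|(p,u)(t)|\le\|e^{A_0t}\|+2\rho\sqrt{2q}\,\Big(\int_0^t\frac{\|e^{A_0(t-s)}\|^2}{w(s)}\,ds\Big)^{1/2}.
\]
The right side does not depend on $N$ or $c$, and it tends to zero. Hence it is at most $1/2$ at some fixed time. The admissible class of functions $N$ is invariant under shifts, so iteration gives uniform exponential decay. The transition matrices of $\dot x=A_{N(t)}x$ are the adjoints of those just estimated, with $N$ reversed in time.
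\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{t:main}
Let $M$, $D$ and $B$ be arbitrary and $\rho=1/(5\Gamma)$. For every balanced $P$, the continued system has a unique invariant distribution $\nu$, which attracts every initial distribution. It satisfies \eqref{SG} with $K=5/2$, and its mean is continuous in $P$. Its variance matrix satisfies
\begin{equation}\label{main}
-e_2\Qb\le Q-\Ql\le e_2\Qb,\qquad e_2=67\,\Gamma^2\eps+3\,\Gamma\chi+27\,\Gamma^2\chi^2 .
\end{equation}
In particular, $(\underline\eta/\etab-e_2)\Qb\le Q\le(1+e_2)\Qb$.
\end{theorem}

\begin{proof}
\emph{Step 1: the stationary solution.} The difference of two solutions of \eqref{en} with the same disturbance solves $\dot x=A_{N(t)}x$, where the $N_k(t)$ are secant slopes of $g_k$. By Lemma \ref{l:tv}, it decays at a deterministic exponential rate.

Extend $\mu$ to negative times, and let $x^{(i)}$ start from $0$ at time $-i$. The distribution of $x^{(i+1)}(-i)$ does not depend on $i$ and has finite moments. So $x^{(i)}(t)$ converges, almost surely and in mean square, to a stationary solution $x(t)$. By the decay, its distribution $\nu$ is the unique invariant one and attracts all others. A change of $P$ adds a constant input to the equation for the difference. Hence $x(0)$ is Lipschitz in $P$.

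\emph{Step 2: the response to past disturbances.} Fix a unit vector $c\in\mathcal X$ and let $F=c^\top x(0)$. Let $N(t)=\diag g_k'(y_k(-t))$, and let $u$ and $h$ be as in Lemma \ref{l:tv}. We claim that the Malliavin derivative of $F$ at time $-t$ is $\Sigma u(t)$. With this reversal of time, the claim reads
\begin{equation}\label{DF}
\mathcal DF=\varphi+\mathcal Gh,\qquad\varphi=\Sigma u^0 .
\end{equation}

Define $N^{(i)}$ and $h^{(i)}$ in the same way from $x^{(i)}$, with $N^{(i)}(t)=0$ for $t>i$. By Theorem \ref{a:W}(iv), the derivative of $c^\top x^{(i)}(0)$ is $1_{[0,i]}(\varphi+\mathcal Gh^{(i)})$. Almost surely $N^{(i)}\to N$ pointwise, so by dominated convergence
\[
h^{(i)}-h=(I-N^{(i)}\mathcal H)^{-1}(N^{(i)}-N)(\zeta+\mathcal Hh)\to0\quad\text{in }\mathcal W .
\]
The derivatives are bounded by a deterministic constant, and $\mathcal D$ is closed. This proves \eqref{DF}.

By Lemmas \ref{l:free}--\ref{l:tv},
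\[
\|\mathcal DF\|_2\le\sqrt T+\sqrt{T\ell}\cdot2\rho\sqrt{2q}=\big(1+\tfrac{2\sqrt2}5\big)\sqrt T\le\sqrt{5T/2}.
\]
Theorem \ref{a:W}(iii) gives \eqref{SG} with $K=5/2$. So Lemma \ref{l:slope} applies, with $\sigma^2=\frac52\eps+\chi^2$. Note that $\frac12+\frac1{4\rho}\le1.6\,\Gamma$. Since $N$ is diagonal and stationary, every deterministic $\psi\in\mathcal W$ satisfies
\begin{equation}\label{avg}
\E\|N\psi\|_w^2\le\sigma^2\|\psi\|_w^2,\qquad\|(\E N)\psi\|_w\le(\chi+1.6\,\Gamma\sigma^2)\|\psi\|_w .
\end{equation}
These estimates use the distribution of one line at a time. For this reason the number of lines does not appear.

\emph{Step 3: comparison with the linearized model.} Let $F^0$ be the Wiener integral of $\varphi$. It is the value of $c^\top x(0)$ for the centred stationary solution of the linearized model. By Theorem \ref{a:W}(i), \eqref{fix} and \eqref{avg},
\begin{equation}\label{coupling}
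\Var(F-F^0)\le\E\|\mathcal Gh\|_2^2\le4T\ell\,\E\|N\zeta\|_w^2\le8T\Gamma^2\sigma^2 .
\end{equation}

Let $\psi=\mathcal G^*\varphi\in\mathcal W$. This function is deterministic, and $\|\psi\|_w\le T\sqrt\ell$. Theorem \ref{a:W}(ii) and \eqref{fix} give
\[
\Cov(F^0,F-F^0)=\E\langle\psi,h\rangle_w=\langle\psi,(\E N)\zeta\rangle_w+\E\langle N\psi,\mathcal Hh\rangle_w .
\]
Here $\|\mathcal Hh\|_w\le5\Gamma\|N\zeta\|_w$ and $\|\psi\|_w\|\zeta\|_w\le\sqrt2\,T\Gamma$. By the Cauchy--Schwarz inequality and \eqref{avg},
\[
|\Cov(F^0,F-F^0)|\le\sqrt2\,T\Gamma\,(\chi+6.6\,\Gamma\sigma^2).
\]
Adding twice this bound to \eqref{coupling}, we obtain
\[
|\Var F-\Var F^0|\le T\,(3\Gamma\chi+26.7\,\Gamma^2\sigma^2)\le Te_2 .
\]
This is \eqref{main}. The last claim follows from Theorem \ref{t:old}.
\end{proof}

Theorem \ref{t:main} compares $Q$ with $\Ql$ itself. It therefore also gives an error bound for the formulas of \citet{Wu}, and for a numerical solution of the Lyapunov equation.

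\section{The role of the network topology}\label{s:top}

It remains to control $\chi$. Fluctuations change the mean flow through a nonlinear line, and these changes can accumulate along a cycle. The following number measures the accumulation.

\begin{definition}
Let $\gamma$ be the supremum of $\max_k\sum_i|\Qh(W)_{ki}|W_i$ over all diagonal matrices $W$ with $R/2\le W\le3R/2$.
\end{definition}

\begin{proposition}\label{p:gamma}
For a tree, $\gamma=1$. Otherwise $\gamma\ge1$, and $\gamma+1$ is at most the length of the longest cycle.
\end{proposition}

\begin{proof}
Row $k$ of $\Qh(W)W$ is the electrical flow of one unit between the ends of line $k$. It runs from higher to lower potential. It is therefore a convex combination of flows along simple paths, without cancellation, and its $\ell^1$ norm is the mean length of these paths. Each path either is line $k$ or forms a cycle with line $k$.
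\end{proof}

\begin{theorem}\label{t:mean}
In the setting of Theorem \ref{t:uni} or of Theorem \ref{t:main}, it holds that $\E\omega=0$. Moreover:
\begin{enumerate}[(i)]
\item For the nominal injections, $\chi\le2\gamma\eps$.
\item There are \emph{corrected} injections $P=P^*+Cj$, with $|j_k|\le\beta\etab$ for all $k$, for which $\chi=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The drift in \eqref{en} has mean zero. Its first component gives $J\E v=0$. Multiplying the second by $(\E v)^\top$ then gives $\E v=0$.

Let $\bar y=\E y$ and $j_k=R_k(\E g_k(y_k)-g_k(\bar y_k))$. By Lemma \ref{l:slope},
\begin{equation}\label{jk}
|j_k|\le\tfrac12\beta R_k\Var y_k\le\tfrac12\beta KTR_kr_k\le\beta\etab .
\end{equation}
Write $R_k(\bar y_k+g_k(\bar y_k))=\widetilde R_k\bar y_k$, where $|\widetilde R_k/R_k-1|\le\rho$. The second component of the mean drift becomes
\begin{equation}\label{meanflow}
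P-P^*=C(\widetilde R\bar y+j).
\end{equation}

(i) For $P=P^*$, this gives $\bar y=-\Qh(\widetilde R)j$. Hence
\[
\chi\le\beta\gamma\max_k|j_k|/\widetilde R_k\le\frac{K\gamma\eps}{2(1-\rho)} .
\]
In both settings $K/(2(1-\rho))\le2$.

(ii) Equation \eqref{meanflow} says that $z_P=\Pi R^{-1}\widetilde R\,\E z+\Pi R^{-1/2}j$. On $\range J$, the operator $\Pi R^{-1}\widetilde R$ is symmetric with spectrum in $[1/2,3/2]$. Therefore
\[
z_P^\top\E z\ge\tfrac23|z_P|^2-2|z_P|\,|R^{-1/2}j| .
\]
By \eqref{jk}, this is positive on a large sphere. The continuous map $z_P\mapsto\E z$ thus has a zero, by Brouwer's theorem. At this zero, \eqref{meanflow} reads $P=P^*+Cj$.
\end{proof}

Inserting Theorem \ref{t:mean} into the errors gives bounds that contain only parameters of the system.

\begin{corollary}\label{c:err}
For the corrected injections, $e_1=6\eps$ and $e_2=67\Gamma^2\eps$. For the nominal injections,
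\[
e_1\le10\gamma\eps\quad\text{if }\gamma\eps\le\tfrac18,\qquad\quad e_2\le(67\Gamma^2+12\Gamma\gamma)\eps\quad\text{if }\Gamma\gamma\eps\le\tfrac1{20}.
\]
In each of these cases $\chi\le\rho/2$.
\end{corollary}

\section{Bounds of the variance matrices for the swing equations}\label{s:swing}

We now remove the continuation. Let $\Omega=\|J\|$ be the largest natural frequency of the undamped linearized model.

\begin{theorem}\label{t:life}
Let $f_k=l_k\sin$ and $|\theta_k^*|<\pi/2$. Take $\nu$, $\rho$ and $K$ from Theorem \ref{t:uni} or Theorem \ref{t:main}. Suppose that $\chi\le\rho/2$ and $\Xi:=\rho/(2\sqrt{K\eps})\ge1$. Start the swing equations from $\nu$.
\begin{enumerate}[(i)]
\item Except on an event of probability at most
\[
p(t)=2m(1+\Xi\Omega t)\,e^{-\Xi^2/2},
\]
the solution stays in $\Theta_\rho$ during $[0,t]$ and equals the stationary solution of the continued system.
\item Its variance matrix at time $t$ is $(4\vartheta+\vartheta^2)$-close to $Q$, where
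\[
\vartheta=2\beta\,(\tr R/T)^{1/2}(1+\Omega t)^2\,p(t)^{1/4}.
\]
\end{enumerate}
Here $\Xi^2=1/(32\eps)$ for Theorem \ref{t:uni}, and $\Xi^2=1/(250\,\Gamma^2\eps)$ for Theorem \ref{t:main}.
\end{theorem}

\begin{proof}
(i) We use a variant of Rice's crossing estimate for the stationary solution $x$. Let $Y=\pm(y_k-\E y_k)$ and $\varsigma^2=K\eps/\beta^2\ge KTr_k$. With $c_k$ from the proof of Lemma \ref{l:slope}, $\dot Y=\pm(J^\top c_k)^\top v$. So \eqref{SG} gives, for real $a$ and $b$,
\[
\E e^{aY+b\dot Y}\le e^{\varsigma^2(a^2+\Omega^2b^2)/2}.
\]
Take $a=\Xi/\varsigma$ and $b=1/(\varsigma\Omega)$. Since $\dot Y_+\le e^{b\dot Y-1}/b$,
\[
\E\sup_{[0,t]}e^{aY}\le\E e^{aY}+at\,\E[\dot Y_+e^{aY}]\le(1+\Xi\Omega t)\,e^{\Xi^2/2}.
\]
If $y$ is outside $\Theta_\rho$, one of the $2m$ variables $Y$ exceeds $\rho/(2\beta)=\Xi\varsigma$. Markov's inequality bounds the probability of this event by $p(t)$. Off this event, the two solutions agree by pathwise uniqueness.

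(ii) Let $x^{\rm s}$ solve the swing equations with the same initial state and disturbance, and write $x^{\rm s}-x=(z',v')$. Then
\[
\dot z'=Jv',\qquad\dot v'=-\Delta v'-J^\top G,\qquad G=R^{-1/2}\big(f(\theta^{\rm s})-\tilde f(\theta)\big).
\]
The sine is bounded and $l_k\le\beta R_k$, so $|G_k|\le R_k^{1/2}(2\beta+\frac32|y_k|)$. The tail bound from \eqref{SG} gives $\E Y^4\le16\varsigma^4$. As $\beta\ge1$, we get $(\E y_k^4)^{1/4}\le\chi+2\varsigma\le3/4$. Hence $(\E|G|^4)^{1/4}\le4\beta\sqrt{\tr R}$, and two integrations give
\[
\big(\E|x^{\rm s}(t)-x(t)|^4\big)^{1/4}\le2\beta\sqrt{\tr R}\,(1+\Omega t)^2 .
\]
By (i) and the Cauchy--Schwarz inequality, $\E|x^{\rm s}(t)-x(t)|^2\le T\vartheta^2$. For a unit vector $c$, the variances of $c^\top x^{\rm s}(t)$ and $c^\top x(t)$ thus differ by at most $T(2\sqrt K\vartheta+\vartheta^2)$.
\end{proof}

\begin{corollary}\label{c:large}
Consider the swing equations on a family of networks with bounded degrees. Suppose that the $m_i$, $d_i$ and $l_k$ lie in a fixed compact subset of $(0,\infty)$, and that $|\theta_k^*|\le\theta_{\max}<\pi/2$. Suppose that the injections are corrected, or that they are nominal and $\gamma$ is bounded. For each $s>0$ there are constants $\kappa_0,\kappa_1>0$, independent of $n$, such that the following holds for all $t\le n^s$.
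\begin{enumerate}[(i)]
\item If $\etab\le\kappa_0/\log^2n$ and the initial distribution is that of Theorem \ref{t:main}, then the variance matrix at time $t$ is $(\kappa_1\etab\log n)$-close to $\Ql$.
\item If the ratio is uniform, $\etab\le\kappa_0/\log n$ and the initial distribution is that of Theorem \ref{t:uni}, then it is $\kappa_1\etab$-close to $\Qb$.
\end{enumerate}
\end{corollary}

\begin{proof}
The numbers $\beta$, $q$, $\Lambda$ and $\Omega$ are bounded. Further, $\eps=O(\etab)$, both $m$ and $\tr R$ are $O(n)$, and $1/\lambda=O(n^2)$ because the network is connected. So $\Gamma^2=O(\log n)$. For small $\kappa_0$, Corollary \ref{c:err} gives $e_2=O(\etab\log n)$ and $e_1=O(\etab)$.

Up to a constant factor, $\Xi^2$ is at least $1/(\etab\log n)$ in (i) and at least $1/\etab$ in (ii). Hence $\vartheta/\etab\le\kappa_2n^{\kappa_3}e^{-\Xi^2/16}$, with constants $\kappa_2,\kappa_3$ that do not depend on $\kappa_0$. Also $\Xi^2$ is at least a constant times $(\log n)/\kappa_0$. Thus $\vartheta\le\etab$ for small $\kappa_0$, and Theorem \ref{t:life} completes the proof.
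\end{proof}

\section{Case study}\label{s:case}

Two networks show that the factors $\gamma$ and $\Gamma^2$ reflect actual effects. Both have sine flows and nominal injections. We prescribe the weights, so that $l_k=R_k/\cos\theta_k^*$. In each case the network is fixed first and then $T\to0$. We shall use $\chi=O(T)$ and
\begin{equation}\label{taylor}
g_k(s)=-\tfrac12\tan\theta_k^*\,s^2-\tfrac16s^3+O(s^4)\qquad(s\in\R),
\end{equation}
where only the last term depends on $\rho$. By Theorem \ref{t:life}, the continuation has an exponentially small effect in this limit.

\begin{example}\label{ex1}
Let $S=3S_0+1$ with an integer $S_0\ge1$. Join two nodes by a line, numbered $0$, and by $S$ disjoint paths of $S$ lines each. Orient all lines from the first node towards the second, and let all weights be $1$. Put $\theta_0^*=\pi/4$. Along each path, let $\theta^*$ consist of $S_0$ copies of $(\pi/3,-\pi/6,-\pi/6)$, followed by $\pi/4$. Let the ratio be uniform.
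\end{example}

\begin{proposition}\label{p:ex1}
In Example \ref{ex1}, $S/2\le\gamma\le2S$. There is an absolute constant $\kappa>0$ such that, for every large $S$ and all sufficiently small $T$, the distribution of Theorem \ref{t:uni} satisfies
\[
\Var y_0\ge(1+\kappa\gamma\eps)\,Tr_0 .
\]
\end{proposition}

\begin{proof}
The $S$ paths together have conductance $1$. Thus $r_0=1/2$, and $\Qh(R)_{0k}=1/(2S)$ for $k\ne0$. With Proposition \ref{p:gamma}, this gives the bounds on $\gamma$. Also $\beta=2$ and $\eps\le4T$.

All lines $k\ne0$ have the same effective resistance $r\ge1-1/S\ge3/4$. Of a unit flow between the ends of such a line, at most $1/S$ avoids the line, and it uses paths shorter than $2S$. Hence $\sum_i|\Qh(R)_{ki}|\le3$ for $k\ne0$.

The mean drift gives $\E y=-\Qh(R)\E g(y)$. By \eqref{taylor}, \eqref{SG} and Theorem \ref{t:uni},
\[
\lim_{T\to0}\frac{\E y_k}T=\frac12\sum_i\Qh(R)_{ki}\,r_i\tan\theta_i^* .
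\]
The tangents along one path add up to $S_0/\sqrt3+1$. So the limit exceeds $S_0/10$ for $k=0$, and its modulus is less than $3$ for $k\ne0$. By \eqref{slope}, there is an absolute constant $\kappa'$ such that, for small $T$,
\[
R_0^{\rm a}\le1-(S_0/10-\kappa')T,\qquad R_k^{\rm a}\le1+\kappa'T\quad(k\ne0).
\]
The lower bound in \eqref{sandwich} now gives
\[
\Var y_0\ge\frac T{2-(S_0/10-2\kappa')T}\ge Tr_0\big(1+(S_0/20-\kappa')T\big).
\]
Since $\gamma\eps\le8ST$, the claim follows.
\end{proof}

Thus no error bound in terms of $\eps$ alone holds for the nominal injections. The second example uses the transfer of energy within a resonant triple of modes, a mechanism familiar from wave turbulence \citep{ZLF}.

\begin{example}\label{ex2}
Take four nodes with $m_i=1$ and $d_i=\alpha$. The lines $(1,2)$ and $(2,3)$ have weight $8$, and the lines $(1,4)$, $(2,4)$ and $(3,4)$ have weight $1$. Let $\delta^*=(\pi/4,0,0,0)$, $b_1^2=b_2^2=b_3^2=2\alpha T$ and $b_4=0$.
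\end{example}

Here $\gamma\le3$ and $\eps\le2T$. The eigenvalues of $L$ are $0,4,9,25$, so $\Gamma^2=(1+25/\alpha^2)\log50$.

\begin{proposition}\label{p:ex2}
In Example \ref{ex2}, let $F=(\omega_1-\omega_3)/\sqrt2$. Both $\Ql$ and $\Qb$ assign the variance $T$ to $F$. The distribution of Theorem \ref{t:main} satisfies
\[
\lim_{T\to0}\frac{\Var F-T}{T^2}=\frac1{10800\,\alpha^2}+O\Big(\frac1\alpha\Big)\qquad(\alpha\to0).
\]
Hence the inequality $Q\le\Qb$ fails by a relative amount of order $\Gamma^2\eps$.
\end{proposition}

\begin{proof}
Let $\xi_1,\xi_2,\xi_3$ be the components of $\delta-\delta^*$ along the eigenvectors
\[
(1,1,1,-3)/\sqrt{12},\qquad(1,0,-1,0)/\sqrt2,\qquad(1,-2,1,0)/\sqrt6 .
\]
Then $F=\dot\xi_2$ and
\[
d\dot\xi_j=(-\alpha\dot\xi_j-\varpi_j^2\xi_j+\Phi_j(\xi))\,dt+\sqrt{2\alpha T_j}\,d\mu_j' .
\]
Here $\varpi=(2,3,5)$, $(T_1,T_2,T_3)=(T/4,T,T)$, and the $\mu_j'$ are independent Brownian motions. By \eqref{taylor}, the quadratic part of $\Phi$ is the gradient of $(8y_{12}^3+y_{14}^3)/6$. The coefficient of $\xi_1\xi_2\xi_3$ in this cubic is $4/\sqrt{12\cdot2\cdot6}=1/3$.

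In the linearized model, the six variables $\xi_j,\dot\xi_j$ are independent Gaussians, with variances $T_j/\varpi_j^2$ and $T_j$. By \eqref{coupling} and \eqref{SG}, all moments of $x/\sqrt T$ converge to those of the linearized model as $T\to0$.

Let $\alpha<1$, $s_j=-\alpha/2+\mathrm i(\varpi_j^2-\alpha^2/4)^{1/2}$ and $Z_j=\dot\xi_j-\bar s_j\xi_j$. Then
\[
dZ_j=(s_jZ_j+\Phi_j)\,dt+\sqrt{2\alpha T_j}\,d\mu_j' .
\]
In particular, $\E Z_j/T=-\E\Phi_j/(s_jT)$ has a limit, which is bounded as $\alpha\to0$. Write $[X]=\lim_{T\to0}T^{-2}\E X$. Let $X$ be a product of three of the variables $Z_j,\bar Z_j$, and let $s_X$ be the sum of the corresponding $s_j,\bar s_j$. By It\^o's formula and stationarity, $-s_X\E X$ is a sum of terms of two kinds. The first are expectations of some $\Phi_j$ times two of the variables. The second are multiples of $\alpha T_j$ times a first moment. So $[X]$ exists, and $s_X[X]=O(1)$ as $\alpha\to0$.

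The only resonance of three frequencies is $2+3=5$. Hence $[X]=O(1)$, except for $X_0=Z_1Z_2\bar Z_3$ and its conjugate. For $X_0$ we have $s_{X_0}=-\frac32\alpha+O(\alpha^2)$ and
\[
-s_{X_0}[X_0]=[\Phi_1Z_2\bar Z_3+Z_1\Phi_2\bar Z_3+Z_1Z_2\Phi_3].
\]
By parity in each mode, only the monomial $\xi_1\xi_2\xi_3/3$ of the cubic contributes to the right side. In the linearized model, $\E[\xi_jZ_j]=T_j(\mathrm i/\varpi_j+O(\alpha))$. The right side therefore equals
\[
\frac13\Big(\frac1{15}+\frac1{40}-\frac1{24}\Big)+O(\alpha)=\frac1{60}+O(\alpha),
\]
and $[X_0]=1/(90\alpha)+O(1)$.

The energy balance of the second mode is $\alpha(\E\dot\xi_2^2-T)=\E[\dot\xi_2\Phi_2]$. By \eqref{taylor}, the terms of degree four and higher contribute $O(1)$ to $[\dot\xi_2\Phi_2]$. Among the cubic terms, only $\dot\xi_2\xi_1\xi_3/3$ contains $X_0$ or $\bar X_0$. Since $\xi_j=\operatorname{Im}Z_j/\operatorname{Im}s_j$ and $\dot\xi_j=\operatorname{Re}Z_j-\alpha\xi_j/2$, each of the two has the coefficient
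\[
\frac1{24\varpi_1\varpi_3}+O(\alpha)=\frac1{240}+O(\alpha).
\]
Thus $[\dot\xi_2\Phi_2]=1/(10800\alpha)+O(1)$. Dividing by $\alpha$ and using $\E F=0$ completes the proof.
\end{proof}

For a uniform ratio, light damping does not affect the accuracy of the linearized model. Proposition \ref{p:ex2} shows that for non-uniform ratios it does, and that $\Gamma^2$ in the first term of $e_2$ cannot be replaced by $o(\Gamma^2)$.

\section{Conclusion}\label{s:con}

For lossless networks with small Brownian disturbances, the variance formulas of the linearized model describe the nonlinear fluctuations around a secure synchronous state, with an explicit relative error of first order in the disturbance strength. Two effects limit their accuracy. Long cycles can shift the mean phase angle differences, which a small correction of the injections repairs. For non-uniform ratios, lightly damped modes can exchange energy and exceed the upper bound of the linearized model.

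The numerical constants are conservative. We do not know whether the logarithm in $\Gamma^2$, or the product $\Gamma\gamma$ in Corollary \ref{c:err}, is necessary. Lossy lines, non-Gaussian disturbances and the transient of the swing equations from a deterministic initial state are not treated here.

\appendix
\section{Appendix}

\subsection{The variational formulas for $\Qh$}

For a positive diagonal matrix $W$ and $a\in\R^m$, the Dirichlet and Thomson principles \citep[Chapter 2]{LP} state that
\begin{equation}\label{DT}
a^\top\Qh(W)a=\max_{u\in\mathcal Y}\big(2a^\top u-u^\top Wu\big)=\min_{Cj=Ca}j^\top W^{-1}j .
\end{equation}

\subsection{The variance of a log-concave distribution}

\begin{theorem}[{\citealp[Theorem 4.1]{BL}}]\label{a:BL}
Let $x$ have density proportional to $e^{-V}$ on a Euclidean space, where $V$ is of class $C^2$ and its Hessian is uniformly positive definite. Then $\Var(c^\top x)\le\E[c^\top(\nabla^2V(x))^{-1}c]$ for every vector $c$.
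\end{theorem}

\subsection{Functionals of a Brownian motion}

Let $\mu$ be a two-sided standard Brownian motion in $\R^n$. The Malliavin derivative $\mathcal D$ is a closed operator. It maps square integrable random variables in its domain to square integrable random elements of $L^2(\R;\R^n)$. Parts (i), (ii) and (iv) below can be found in \citet[Chapters 1 and 2]{Nualart}. Part (iii) follows from the inequality of \citet{Gross} by Herbst's argument \citep[Section 5.1]{Ledoux}.

\begin{theorem}\label{a:W}
Let $F$ be in the domain of $\mathcal D$.
\begin{enumerate}[(i)]
\item $\Var F\le\E\|\mathcal DF\|_2^2$.
\item $\E\big[F\int\varphi^\top d\mu\big]=\E\langle\varphi,\mathcal DF\rangle$ for every deterministic $\varphi\in L^2(\R;\R^n)$.
\item If $\|\mathcal DF\|_2\le s$ almost surely, then $\E e^{F-\E F}\le e^{s^2/2}$.
\item Let $dx=a(x)\,dt+S\,d\mu$ start from a deterministic state at time $t_1$. Suppose that $S$ is constant and that $a$ is of class $C^1$ with bounded derivative. Then $x(t_2)$ is in the domain of $\mathcal D$ for $t_2>t_1$. Its derivative at time $t\in[t_1,t_2]$ is $\Psi(t_2,t)S$, where $\Psi$ is the transition matrix of $\dot\xi=\nabla a(x(t))\xi$. At other times the derivative is zero.
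\end{enumerate}
\end{theorem}

\end{document}
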